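# Identifying Add-On Effects Under Persistent Hidden Markov Confounding with Randomized Reminders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinicians need to know whether adding a nonsteroidal anti-inflammatory drug (NSAID) to every opioid prescription lowers opioid use. Pain drives both prescriptions, responds to both, and is rarely recorded. We show that this add-on effect can be identified without measuring pain, by randomizing reminders that physicians are free to ignore. We assume finite-valued records, a time-homogeneous hidden Markov model, and positivity. The reminder must act only on the current NSAID decision and shift it in every hidden state. The hidden state must also persist: it is more likely than not to be unchanged when the recent record recurs, or it moves by a jump process of bounded intensity, or it has nonsingular finite transition matrices. With unrestricted follow-up, the joint law of the data and the *unobserved* propensity scores is then identified, and so is the add-on effect. No proxy, completeness, monotonicity or effect-homogeneity condition is used. The threshold one half in the first form of persistence is sharp, and static effects can remain unidentified. With at most $r\ge2$ hidden states and nonsingular transitions, $2r-2$ reminders per patient always suffice, $2r-3$ need not, and one suffices for almost every $r$-state model.

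## 1. Introduction

Long-term opioid use is harmful, and a common proposal for limiting it is to prescribe an NSAID together with each opioid. Stoltenberg et al. (2025) formalized this proposal as an *add-on regime*. The regime fixes NSAID treatment whenever an opioid is given and otherwise leaves it at its natural value. They identified its effect under sequential exchangeability, building on the theory of regimes that depend on natural treatment values (Richardson and Robins 2013; Young et al. 2014; Díaz et al. 2023).

The motivation for the regime also threatens its identification. An opioid prescription is a sensible trigger because it signals pain. But pain affects the NSAID decision and later opioid use, changes in response to treatment, and is missing from prescription registries. Enforcing the regime in a trial would remove this confounding, at the price of overruling physicians throughout the treatment period.

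In this work, we consider a lighter experiment. When an opioid is prescribed, a coin decides whether the physician sees a reminder about NSAIDs. Nobody is overruled, and no natural treatment value has to be elicited.

The reminder is an instrumental variable. Instruments generally yield bounds (Balke and Pearl 1997) or, under monotonicity, effects among compliers (Imbens and Angrist 1994). Population effects are usually obtained by restricting how the unmeasured confounder modifies compliance or the treatment effect (Wang and Tchetgen Tchetgen 2018; Michael et al. 2024). Wang, Chan and Gao (2026) combine an instrument with a hidden Markov model for compliance status, and identify an effect among patients who comply throughout. We target the whole population and let pain modify both compliance and the treatment effect.

Other approaches exploit repeated measurements. Fixed-effects weighting requires the confounder to be constant in time (Blackwell and Yamauchi 2021). Proximal methods allow it to vary, but require proxies that satisfy exclusion restrictions and rank, completeness or bridge-function conditions (Tennenholtz et al. 2020; Ying et al. 2023; Bennett and Kallus 2024). Closest in technique are Kasahara and Shimotsu (2009) and Hu and Shum (2012), who identify latent dynamic models by diagonalizing ratios of operators. They require injective operators between hidden and observed variables, and distinct eigenvalues. We borrow the idea of cancelling an unknown operator in a ratio, but impose neither requirement.

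Our main result holds in a positive, time-homogeneous hidden Markov model with a persistent hidden state and a reminder that is relevant in every state. It says that the propensity score *given the hidden state* can be treated, for identification purposes, as if it had been recorded. This holds even when the data cannot distinguish the hidden states. The score is recovered for opioid prescriptions, which is exactly where an add-on regime needs it. Natural-value regimes usually require stronger assumptions than static regimes, but here the add-on effect is identified while the static effect may not be.

Sections 2 and 3 introduce the data and the estimand. Section 4 contains the identification results, and Section 5 covers censoring and competing events. Section 6 treats finite follow-up and estimation. Section 7 determines how many reminders a trial needs. Proofs are in Appendices A–D.

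## 2. Observed Data

At each time $k=0,1,\ldots$ we observe, in this order,
$$O_k=(X_k,Z_k,A_k),\qquad X_k=(L_k,Y_k).$$
Here $L_k$ contains covariates, $Y_k\in[0,1]$ is the scaled opioid dose, $Z_k\in\{0,1\}$ indicates a reminder, and $A_k\in\{0,1\}$ indicates NSAID treatment. The variable $X_k$ takes finitely many values. We call $x=(l,y)$ a *trigger* if $y>0$. At a trigger, $Z_k$ is an independent fair coin. Otherwise $Z_k=0$.

Fix a lag $\ell\ge1$. The *recent record* is
$$S_k=\big((X_{k-\ell},A_{k-\ell}),\ldots,(X_{k-1},A_{k-1})\big)\in\mathcal S,$$
with $S_0$ observed at baseline. All statements can be read conditionally on other baseline covariates.

The *observed law* is the law of $(S_0,O_0,O_1,\ldots)$. Follow-up is thus unrestricted until Section 6. A quantity is *identified* in a class of models if any two members with the same observed law give it the same value.

## 3. Defining the Add-On Effect

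Let $\{0,\ldots,\kappa\}$ be the treatment period and $K>\kappa$ the horizon of interest. Superscripts denote counterfactual variables. All regimes refer to ordinary practice, without reminders.

**Definition 1** (Add-on regime; Stoltenberg et al. 2025). For $j\in\{0,1\}$, the regime $g_j$ assigns NSAID level $j$ at time $k$ if $k\le\kappa$ and $Y_k^{g_j}>0$. At all other times it assigns the natural value $A_k^{g_j}$.

The opioid-sparing effect is
$$\psi=\sum_{k=1}^K\big(E[Y_k^{g_1}]-E[Y_k^{g_0}]\big).$$

## 4. Identifying Effects of Add-On Regimes

### 4.1 Identification Assumptions

We replace exchangeability given the observed past by the following model.

**Assumption 2** (Hidden Markov structure). There are unobserved variables $U_k$ in a standard Borel space $\mathcal U$. The law of $(S_0,U_0)$ is arbitrary. Given all preceding variables,
$$X_k\sim p(\cdot\mid S_k,U_k),\qquad A_k\sim\pi_{Z_k}(\cdot\mid S_k,X_k,U_k),\qquad U_{k+1}\sim T_{S_k,X_k,A_k}(U_k,\cdot),$$
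for kernels that do not depend on $k$. Under a regime, the same kernels apply with $Z_k=0$, and the assigned treatment replaces the natural one in $T$ and in $S_{k+1}$.

The state $U_k$ can include pain, inflammation and the physician's habits. It may affect every covariate and prescription, and each of these may affect its next value. The assumption is violated if a reminder has an effect other than through the current NSAID decision, or if the kernels drift over time.

**Assumption 3** (Positivity). For some $\epsilon>0$, we have $p(x\mid s,u)\,\pi_0(a\mid s,x,u)\ge\epsilon$ for all $s,x,a,u$.

This concerns the whole record, not only NSAID treatment. It fails, for example, if some hidden state rules out opioids.

**Assumption 4** (Relevance). For all $s,u$ and all triggers $x$, we have $\pi_1(1\mid s,x,u)\ne\pi_0(1\mid s,x,u)$.

The difference may be arbitrarily small. Its size and sign may depend on $u$.

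The last assumption has two versions, and either will do.

**Assumption 5** (Persistence).

**(a)** Let $\tau=\inf\{t>k:S_t=S_k\}$. For some $\delta>0$, all $s,u,a$ and all triggers $x$,
$$P(\tau<\infty,\ U_\tau=u\mid S_k=s,U_k=u,X_k=x,A_k=a)\ge\tfrac12+\delta .$$

**(b)** Either $\mathcal U$ is finite and every $T_{s,x,a}$ is nonsingular, or every $T_{s,x,a}$ is the unit-time kernel of a Markov jump process with intensity $\lambda_{s,x,a}(u,v)\,\nu(dv)$, where $\lambda$ is bounded and $\nu$ is a finite measure.

Version (a) places no restriction on where the state goes when it changes. It holds if the state changes with probability at most $\eta$ per period, the conditional mean of $\tau-k$ is at most $\bar\tau$, and $\eta\bar\tau<1/2$. Version (b) allows pain to change at any finite rate. Neither version requires the observed variables to be informative about $U_k$.

### 4.2 Identification Results

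Define the vector of *latent propensity scores*
$$\Pi_k=\big(\pi_0(1\mid S_k,x,U_k)\big)_{x\text{ a trigger}}.$$

**Theorem 6** (Latent propensity scores). The joint law of
$$(S_0,\Pi_0,O_0,\Pi_1,O_1,\ldots)$$
is identified in the class of models satisfying Assumptions 2–4 and 5(a). The same holds with 5(b) in place of 5(a). The space $\mathcal U$ and the constants in the assumptions need not be known.

The idea of the proof is as follows. The probability of a sequence of records is obtained from a product of operators acting on functions of $u$. Consider sequences that leave a recent record $s$ through $(x,z,a)$ and later return to $s$, and write $C_z$ for their operator. The reminder changes only the first NSAID decision, so
$$C_1=R_aC_0,\qquad R_a(u)=\frac{\pi_1(a\mid s,x,u)}{\pi_0(a\mid s,x,u)}.\tag{1}$$
Persistence makes $C_0^{-1}$ a limit of polynomials in $C_0$. Under 5(a), explicitly,
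$$R_a=C_1\sum_{i\ge0}(I-C_0)^i.\tag{2}$$
Each term on the right is a linear combination of operators of observable sequences. We can therefore insert $R_a(U_k)$ into any expectation by splicing such sequences into the record. Finally, the probabilities $\pi_1(\cdot\mid s,x,u)$ sum to one, which gives
$$\pi_0(j\mid s,x,u)=\frac{1-R_{1-j}(u)}{R_j(u)-R_{1-j}(u)}.\tag{3}$$

**Corollary 6.1** (IPW). In either class of Theorem 6, $\psi$ is identified for every $\kappa$ and $K$. Specifically, $E[Y_k^{g_j}]=E[Y_k\prod_{t<k}W_t]$, where
$$W_t=\begin{cases}1,&Y_t=0,\\[2pt] 2\cdot1\{Z_t=0,A_t=j\}/\pi_0(j\mid S_t,X_t,U_t),&Y_t>0,\ t\le\kappa,\\[2pt] 2\cdot1\{Z_t=0\},&Y_t>0,\ t>\kappa.\end{cases}$$

Stoltenberg et al. also propose studying regimes that add an NSAID while reducing the opioid dose. One further condition identifies these, although the opioid decision is never randomized.

**Corollary 6.2** (Interventions on both drugs). Restrict either class to models in which, for each $s$, the map $u\mapsto(\pi_0(1\mid s,x,u))_{x\text{ a trigger}}$ is injective. Consider any regime that assigns $(Y_k,A_k)$, within the recorded levels, as a function of their natural values, $L_k$ and the earlier assigned records. Then the law of the assigned records under that regime is identified.

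Injectivity holds, for example, if $U_k$ is a pain intensity and NSAID prescribing increases strictly with it. Without injectivity, even static effects can be unidentified.

**Proposition 7** (Limits of identification).

(i) There are two-state models satisfying Assumptions 2–4, and 5(a) with $\delta=0$, that have the same observed law and different values of $\psi$.

(ii) There are two-state models satisfying Assumptions 2–4 and both versions of Assumption 5 that have the same observed law and different static effects $E[Y_1^{a_0=1}]-E[Y_1^{a_0=0}]$.

By (i), the threshold in 5(a) is sharp, and nonsingularity cannot be dropped from 5(b).

## 5. Censoring and Competing Events

To allow for death, let $\sum_xp(x\mid s,u)\le1$. The remaining mass is the probability of dying, after which all doses are zero. Mortality may then depend on the hidden state. In 5(a), dying before the recent record recurs gives $\tau=\infty$.

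The proofs use only sequences of records of living patients and never require $p$ to sum to one. They therefore apply unchanged, with $\psi$ interpreted as a total effect that includes pathways through death.

Censoring that is independent of all other variables also leaves identification intact, provided that every finite length of follow-up is reached with positive probability.

## 6. Estimation

With uniform constants in the assumptions, the error due to finite follow-up decays geometrically. Let $\mathcal M(\epsilon,\delta,\gamma)$ contain all models satisfying Assumptions 2, 3 and 5(a) with constants $\epsilon,\delta$, and with $|\pi_1(1\mid s,x,u)-\pi_0(1\mid s,x,u)|\ge\gamma>0$ at all triggers.

**Theorem 8** (Finite follow-up).

(i) There are $B,\Lambda>1$ and $\theta\in(0,1)$, depending only on $\epsilon,\delta,\gamma,\ell$ and the range of $X_k$, with the following property. For all $\kappa,K,N$ there is a function $\Phi_N$ of $(S_0,O_0,\ldots,O_{N-1})$ such that, throughout $\mathcal M(\epsilon,\delta,\gamma)$,
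$$|E[\Phi_N]-\psi|\le B^K\theta^N,\qquad|\Phi_N|\le B^K\Lambda^N.$$

(ii) Faster than geometric decay is impossible in general. For binary $Y_k$, no covariates, $\ell=\kappa=1$ and $K=2$, there is $c_0>0$ such that, for every $N\ge1$, two models in $\mathcal M(\frac1{16},\frac14,\frac3{16})$ agree on the law of $(S_0,O_0,\ldots,O_{N-1})$ while their effects differ by at least $c_0^N$.

Given $n$ independent patients, let $\hat\psi$ be the sample mean of $\Phi_N$ with $N=\lfloor\log n/\{2\log(\Lambda/\theta)\}\rfloor$. Then $\Lambda^Nn^{-1/2}\le\theta^N$, so part (i) gives
$$\sup_{\mathcal M(\epsilon,\delta,\gamma)}\big(E[(\hat\psi-\psi)^2]\big)^{1/2}\le\frac{2B^K}{\theta}\,n^{-c},\qquad c=\frac{\log(1/\theta)}{2\log(\Lambda/\theta)}>0.$$
For fixed $K$, logarithmic follow-up thus yields a polynomial rate, uniformly over all hidden state spaces. No latent model is fitted. The constants can be large, and we do not claim that $c$ is optimal.

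## 7. Application: The Number of Reminders Needed in a Trial

Repeated reminders burden physicians. In an *$m$-reminder trial*, the coin is tossed at each trigger until $m$ reminders have been shown for the patient, and none are shown afterwards. The case $m=0$ is an observational registry.

**Theorem 9** (Number of reminders). Let $r\ge2$. Consider the models satisfying Assumptions 2–4 with at most $r$ hidden states and nonsingular transition matrices. Suppose an $m$-reminder trial has at least $2r(m+1)|\mathcal S|$ periods of follow-up.

(i) If $m\ge2r-2$, the trial identifies $\psi$ in this class, for every $\kappa$ and $K$.

(ii) If $m\le2r-3$, it can fail to do so, even with unlimited follow-up, binary $Y_k$, no covariates, $\ell=\kappa=1$ and $K=2$.

(iii) For Lebesgue-almost every $r$-state model, $m=1$ suffices: every model in the class with the same trial law has the same $\psi$, for every $\kappa$ and $K$.

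The required number does not depend on the length of the treatment period. Part (ii) also shows that Corollary 6.1 fails without reminders, and that no fixed number of reminders works for all hidden state spaces.

## 8. Discussion

Under the stated assumptions, persistence of the confounder does the work usually done by homogeneity conditions in instrumental variable analyses, or by completeness conditions in proximal analyses. Theorem 6 also identifies how much the latent propensity score varies among patients with the same observed history. This quantity is ordinarily postulated in a sensitivity analysis.

The results require randomized reminders, so they do not validate an analysis of registry data alone. They also rely on stable kernels, a finite observed lag, and the passage of all confounding through the persistent state. Version 5(b) gives identification without a uniform rate. Continuous doses, hidden diffusions and efficient estimation are not treated here.

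## Appendix A. Proofs of the Identification Results

### A.1 Operators

Representing sequence probabilities by operator products is classical (Schützenberger 1961; Paz 1971; Jaeger 2000). Let $\rho(z\mid x)$ be the randomization probability from Section 2. For a record $o=(x,z,a)$ with $\rho(z\mid x)>0$, define
$$(M_{s,o}f)(u)=p(x\mid s,u)\,\rho(z\mid x)\,\pi_z(a\mid s,x,u)\,(T_{s,x,a}f)(u).$$
A *path from $s$* is a finite sequence $w=(o_0,\ldots,o_{k-1})$. It determines recent records $s_0=s,s_1,\ldots,s_k$, and it *ends at* $s_k$. Put $M_w=M_{s_0,o_0}\cdots M_{s_{k-1},o_{k-1}}$, with $M_\emptyset=I$. With $\mu_sf=E[1\{S_0=s\}f(U_0)]$,
$$P\big(S_0=s,\ (O_0,\ldots,O_{k-1})=w\big)=\mu_sM_w1.$$
We identify a bounded function with the operator that multiplies by it.

To compare two models, we work on the disjoint union of their hidden state spaces. Each operator acts on the two parts separately. Let $\Delta_sf$ be the first model's $\mu_sf$ minus the second model's. The observed laws agree if and only if
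$$\Delta_sM_w1=0\quad\text{for every $s$ and every path $w$ from $s$}.\tag{4}$$

### A.2 Proof of Theorem 6

Take two models in the same class that satisfy (4). Use the smaller of their constants $\epsilon$, and of their constants $\delta$.

Under 5(a), operators act on bounded measurable functions with the supremum norm. Under 5(b), they act on complex $L^2(\nu)$, where $\nu$ is chosen on each part as follows. For a finite space, it is counting measure. For a jump process, it is the given measure plus the law of $U_0$; the intensity still has a bounded density with respect to this sum. In each case the $M_{s,o}$ and $\Delta_s$ are bounded.

Let $\mathcal B_{s,s'}$ be the closure in operator norm of the linear span of the $M_w$, over paths from $s$ that end at $s'$. Concatenation gives $\mathcal B_{s,s'}\mathcal B_{s',s''}\subseteq\mathcal B_{s,s''}$. In particular, $\mathcal B_{s,s}$ is a closed algebra containing $I$. By (4) and continuity,
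$$\Delta_sF1=0\quad\text{for all }F\in\mathcal B_{s,s'}.\tag{5}$$

Fix $s$, a trigger $x$ and a treatment $a$. The next recent record $s'$ does not depend on $z$. For any $V\in\mathcal B_{s',s}$, the operators $C_z=M_{s,(x,z,a)}V$ lie in $\mathcal B_{s,s}$ and satisfy (1). We choose $V$ so that $C_0$ has an inverse in $\mathcal B_{s,s}$.

*Step 1: version (a).* Let $V$ be the sum of $M_w$ over paths from $s'$ that visit $s$ for the first time at their end. Thus $V=I$ if $s'=s$. From any state, the $\ell$ reminder-free records that produce $s$ have probability at least $(\epsilon/2)^\ell$. The paths longer than $i$ therefore contribute an operator of norm at most
$$\{1-(\epsilon/2)^\ell\}^{\lfloor i/\ell\rfloor}.\tag{6}$$
Hence $V\in\mathcal B_{s',s}$.

Write $C_0=DH$, where $D(u)=\frac12p(x\mid s,u)\pi_0(a\mid s,x,u)\in[\epsilon/2,1/2]$ and $H=T_{s,x,a}V$. The sub-Markov kernel $H$ gives the law of $U_\tau$ on $\{\tau<\infty\}$, so $h(u)=H(u,\{u\})\ge\frac12+\delta$. For $|f|\le1$,
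$$|(I-C_0)f(u)|\le1-D(u)h(u)+D(u)\{1-h(u)\}\le1-\epsilon\delta.\tag{7}$$
Therefore $C_0^{-1}=\sum_i(I-C_0)^i\in\mathcal B_{s,s}$. This also proves (2).

*Step 2: version (b).* Each $T_{s,x,a}$ is invertible, and equals a compact operator plus multiplication by a function with values in some interval $[c_1,1]$, $c_1>0$. For a finite space this is immediate. For a jump process, the generator is $J-\bar\lambda$, where $J$ is the Hilbert–Schmidt operator with kernel $\lambda_{s,x,a}$ and $\bar\lambda$ is the bounded total jump rate. Then $T=e^{J-\bar\lambda}$ is invertible, and the power series shows that $T-e^{-\bar\lambda}$ is compact.

Let $V=M_w$ for one reminder-free path from $s'$ to $s$. By positivity, $C_0$ is invertible and has the form $D'+J'$, where $J'$ is compact and $D'$ is a function with values in some $[c_2,1]$, $c_2>0$.

We use the analytic Fredholm theorem (Reed and Simon 1980, Theorem VI.14). It states that if $F(\zeta)$ is analytic and compact on a connected open set, and $I-F(\zeta)$ is invertible at one point, then $I-F(\zeta)$ is invertible outside a subset with no limit point in that set. Apply it to $F(\zeta)=(\zeta-D')^{-1}J'$ on $\mathbb C\setminus[c_2,1]$. It follows that
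$$\Omega=\{\zeta\notin[c_2,1]:\zeta-C_0\text{ is invertible}\}$$
is open and connected. It contains $0$ and all $\zeta$ of large modulus.

Now use the standard spectral permanence argument. The set of $\zeta\in\Omega$ with $(\zeta-C_0)^{-1}\in\mathcal B_{s,s}$ is nonempty and open, both by Neumann series. It is closed in $\Omega$ by continuity of the resolvent. It therefore equals $\Omega$, and $\zeta=0$ gives $C_0^{-1}\in\mathcal B_{s,s}$.

*Step 3: moments.* In both versions, $R_a=C_1C_0^{-1}\in\mathcal B_{s,s}$. Let $\mathbf R_s(u)$ collect these ratios over all triggers $x$ and both values of $a$. Every polynomial in $\mathbf R_s$ lies in $\mathcal B_{s,s}$. For any path and any polynomials $f_0,\ldots,f_k$, (5) gives
$$\Delta_{s_0}\,f_0(\mathbf R_{s_0})M_{s_0,o_0}\,f_1(\mathbf R_{s_1})\cdots M_{s_{k-1},o_{k-1}}\,f_k(\mathbf R_{s_k})\,1=0.$$
That is, the two models agree on
$$E\Big[1\{S_0=s_0,O_0=o_0,\ldots,O_{k-1}=o_{k-1}\}\prod_{t\le k}f_t\big(\mathbf R_{S_t}(U_t)\big)\Big].$$
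The ratios lie in $[0,1/\epsilon]$, and a finite measure on a compact cube is determined by its moments. The two models thus agree on the joint law of the data and $(\mathbf R_{S_t}(U_t))_{t\ge0}$.

Suppressing $(s,x,u)$, we have $\pi_0(0)R_0+\pi_0(1)R_1=1$, and
$$R_1-R_0=\frac{\pi_1(1)-\pi_0(1)}{\pi_0(0)\pi_0(1)}\ne0$$
by relevance. This proves (3). Hence $\Pi_t$ is the same measurable function of $\mathbf R_{S_t}(U_t)$ in both models. ∎

### A.3 Proofs of the corollaries

Multiplication by $W_t$ turns the conditional law of $O_t$, given the full past, into that of the assigned record under $g_j$. The hidden transitions are unchanged. This proves the formula in Corollary 6.1. Since $W_t$ is a function of $(\Pi_t,O_t)$, Theorem 6 identifies its right-hand side.

For Corollary 6.2, an injective Borel map between standard Borel spaces has a measurable inverse on its image. So $(S_t,\Pi_t)$ and $(S_t,U_t)$ generate the same $\sigma$-field, and
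$$\begin{aligned}b_t(x,a)&:=p(x\mid S_t,U_t)\,\pi_0(a\mid S_t,x,U_t)\\&=P(X_t=x\mid S_t,\Pi_t)\,P(A_t=a\mid S_t,\Pi_t,X_t=x,Z_t=0).\end{aligned}$$
Let $\sigma_t$ be the regime's map from natural to assigned values, given the earlier records. The law under the regime is obtained with the weights
$$\frac{1\{Z_t=0\}}{\rho(0\mid X_t)}\cdot\frac{\sum_{(x,a):\,\sigma_t(x,a)=(X_t,A_t)}b_t(x,a)}{b_t(X_t,A_t)}.$$
Theorem 6 identifies their joint law with the data. ∎

## Appendix B. Counterexamples

All examples have binary $Y_k$, no covariates, $\ell=1$ and $S_0=(0,0)$.

### B.1 A family of models

Let $U_0\sim\xi$, where $\xi$ has finite support in $[-h,h]$ and mean $\bar u$, with $h\le1/4$. Set
$$P(Y_k=1\mid S_k,U_k)=\tfrac12-\tfrac14A_{k-1},\qquad\pi_0(a\mid u)=\tfrac12+(2a-1)u.$$
Fix $\beta_0,\beta_1\in[0,1-2h]$. After treatment $a$, the hidden state is kept with probability $\beta_a/\{2\pi_0(a\mid u)\}$ and is otherwise redrawn from $\xi$. Positivity holds with $\epsilon=1/16$, and
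$$\pi_0(a\mid u)\,T_af(u)=\tfrac{\beta_a}2f(u)+\big\{\pi_0(a\mid u)-\tfrac{\beta_a}2\big\}\int f\,d\xi.\tag{8}$$

Take $\kappa=1$ and $K=2$. Under $g_j$, the mean of $Y_{k+1}$ is $\frac12$ minus a quarter of the mean assigned treatment at time $k$. At time $0$, that mean depends on $\xi$ only through $\bar u$. At time $1$, it equals
$$jP(Y_1=1)+E\big[1\{Y_1=0\}(\tfrac12+U_1)\big].$$
By (8), the only contribution that can depend on $\xi$ beyond $\bar u$ is
$$E\big[1\{Y_0=1,Y_1=0\}U_1\big]=\frac12\Big(\frac12+\frac j4\Big)\Big\{\bar u+\frac{\beta_j}2\int\frac{u-\bar u}{\pi_0(j\mid u)}\,\xi(du)\Big\}.$$
Consequently, for some function $c_*$,
$$\psi=c_*(\bar u,\beta_0,\beta_1)+\int\phi\,d\xi,\qquad\phi(u)=\frac1{64}\Big(3\beta_1\frac{1+2\bar u}{1+2u}+2\beta_0\frac{1-2\bar u}{1-2u}\Big).\tag{9}$$

### B.2 Proof of Proposition 7(i)

Let $\xi$ be uniform on $\{-h,h\}$, and set $\beta_1=0$, $\beta_0=1/2$ and $\pi_1(0\mid u)=\pi_0(0\mid u)/2$. Relevance holds. Up to constants free of $h$, each $M_{s,o}$ maps $f$ either to $\frac14f+(\frac14-u)\int f\,d\xi$ or to $\pi_z(1\mid u)\int f\,d\xi$. These maps preserve affine functions and act on their coefficients in a way that is free of $h$. So the observed law does not depend on $h$. By (9), however, $\psi$ is a constant plus $1/\{64(1-4h^2)\}$.

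For $f(u)=u$, each $M_{s,o}f$ is a nonnegative constant multiple of $f$. Also, $T_af(u)$ is $u$ times the probability of keeping the state. The conditional mean of $U_\tau$ in 5(a) is therefore a nonnegative multiple of $u$. Since $\tau<\infty$ almost surely and $U_\tau\in\{-u,u\}$, the probability in 5(a) is at least $1/2$. ∎

### B.3 Proofs of Theorems 8(ii) and 9(ii)

We use the standard device of matching moments. Set $h=10^{-3}$, $\beta_0=\beta_1=\beta=1-2h$ and $\pi_1(0\mid u)=\pi_0(0\mid u)^2$. The reminder raises the NSAID probability by $\frac14-u^2\ge\frac3{16}$. Both ratios, $R_0=\pi_0(0\mid u)$ and $R_1=1+\pi_0(0\mid u)$, are affine in $u$.

The redraw probability is at most $4h$ per period, so each $T_a$ is strictly diagonally dominant and hence nonsingular. In each period after $k$, the record returns to $S_k$ with probability at least $1/32$. Thus $\tau-k$ has conditional mean at most $33$, and a redraw before $\tau$ has probability at most $132h<1/4$. So 5(a) holds with $\delta=1/4$.

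By (8), a record without a reminder preserves polynomials of degree at most $d$, for each $d\ge1$. A reminder raises this bound by one. If $w$ contains at most $m$ reminders, $\mu_sM_w1$ therefore depends only on the first $m+1$ moments of $\xi$.

Put $q=2r-1$ and $u_i=-ih/q$ for $0\le i\le q$. Let $\xi$ put mass $2^{1-q}\binom qi$ on $u_i$ for even $i$, and let $\xi'$ do so for odd $i$. Each has $r$ support points. Their difference is a multiple of a $q$th finite difference, so their moments agree up to order $2r-2$. The two models are thus indistinguishable when $m\le2r-3$.

Since $q$ is odd, for $u\in[-h,0]$ we have
$$\phi^{(q)}(u)=\frac{\beta\,q!\,2^q}{64}\Big\{-\frac{3(1+2\bar u)}{(1+2u)^{q+1}}+\frac{2(1-2\bar u)}{(1-2u)^{q+1}}\Big\}\le\frac{\beta\,q!\,2^q}{64}(-1-10\bar u)\le-\frac{\beta\,q!\,2^q}{128}.$$
By (9), the mean value theorem for finite differences, and $q!\ge(q/e)^q$,
$$|\psi-\psi'|\ge2^{1-q}\Big(\frac hq\Big)^q\frac{\beta\,q!\,2^q}{128}\ge\frac\beta{64}\Big(\frac he\Big)^q.$$
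This proves Theorem 9(ii). The first $N$ records contain at most $N$ reminders. The least $r$ with $2r-3\ge N$ has $q\le N+3$, which proves Theorem 8(ii). ∎

### B.4 Proof of Proposition 7(ii)

Let $U_0$ be uniform on $\{-h,h\}$ with $0<h\le10^{-3}$, and fix $\beta=0.996$. Specify $b(y,a\mid u)=p(y\mid u)\pi_0(a\mid y,u)$ by
$$b(1,0\mid u)=b(1,1\mid u)=\tfrac14+\tfrac u2,\qquad b(0,1\mid u)=\tfrac14,\qquad b(0,0\mid u)=\tfrac14-u.$$
At triggers $\pi_0(1)=1/2$, and we set $\pi_1(1)=3/4$. After $(y,a)$, keep the state with probability $\beta/\{4b(y,a\mid u)\}$, and otherwise redraw it uniformly. The redraw probability is at most $0.008$, and $33\times0.008<1/2$. Both versions of persistence follow as in B.3.

Up to a constant, each operator maps $f$ to $\frac\beta4f+(b-\frac\beta4)E[f(U_0)]$. As in B.2, the observed law is free of $h$. On the other hand,
$$E[Y_1^{a_0=a}]=\frac12+\sum_yE\Big[p(y\mid U_0)\frac{\beta U_0}{4b(y,a\mid U_0)}\Big].$$
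This equals $\frac12-\beta h^2$ for $a=1$ and $\frac12+\beta h^2/(1-16h^2)$ for $a=0$. The difference varies with $h$. ∎

## Appendix C. Proof of Theorem 8(i)

Here an operator means a family with one member for each model in $\mathcal M(\epsilon,\delta,\gamma)$, and $\|\cdot\|$ is the supremum of their norms. A *path polynomial* is a finite formal sum $\sum_wc_wM_w$ over paths with common endpoints, with coefficients that do not depend on the model. Its *mass* is $\sum_w|c_w|$.

Call $F$ *expandable* if $F=\sum_{i\ge0}F_i$, where each $F_i$ is a path polynomial in paths of length at most $i$, all with the same endpoints, and
$$\sum_i\|F_i\|\,\theta^{-i}<\infty,\qquad\sum_i\operatorname{mass}(F_i)\,\Lambda^{-i}<\infty\tag{10}$$
for some $\theta<1<\Lambda$. Both sums are subadditive, and submultiplicative under Cauchy products. So sums and products of expandable operators with compatible endpoints are expandable.

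*Claim.* If $F$ is expandable from $s$ to $s$ and $\|F\|<1$, then $(I-F)^{-1}$ is expandable.

Choose $i_0\ge1$ with $\sum_{i>i_0}\|F_i\|<(1-\|F\|)/2$. Merge $F_0,\ldots,F_{i_0}$ into one term with index $i_0$. The norms of the terms now sum to less than one. By dominated convergence, the first sum in (10) is below one for $\theta$ close to one. The second is below one for large $\Lambda$, because there is no term of index zero. Both sums are therefore finite for $\sum_{d\ge0}F^d$, which has finitely many products of each index. This proves the claim.

By (6), grouping paths by length shows that $C_0$ and $C_1$ are expandable. By (2), (7) and the claim, so are $R_0$ and $R_1$. The function $G=1-R_{1-j}$ satisfies $\gamma\le|G|\le1/\epsilon$. Hence $\|I-\epsilon^2G^2\|\le1-\epsilon^2\gamma^2$, and
$$G^{-1}=\epsilon^2G\{I-(I-\epsilon^2G^2)\}^{-1}$$
is expandable. By (3), so is $1/\pi_0(j\mid s,x,\cdot)=(R_j-R_{1-j})G^{-1}$.

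By Corollary 6.1,
$$E[Y_k^{g_j}]=\sum_s\sum_{(o_0,\ldots,o_k)}y_k\,\mu_s\,(W_0M_{s_0,o_0})\cdots(W_{k-1}M_{s_{k-1},o_{k-1}})\,M_{s_k,o_k}1,$$
where each $W_t$ is regarded as a function of $u$. All factors come from a finite set of expandable operators that does not depend on $\kappa$ or $K$. Choose $\theta$ and $\Lambda$ valid for this set.

For each $s$, the resulting formula for $\psi$ has at most exponentially many terms in $K$, each with at most $K+1$ factors. Expanding them gives $\psi=\sum_s\sum_i\mu_sF_{s,i}1$, where $F_{s,i}$ is a model-free linear combination of paths from $s$ of length at most $i$. For some $B$, both sums in (10) are at most $B^K$.

Write $\sum_{i\le N}F_{s,i}=\sum_wc_{s,w}M_w$ and define
$$\Phi_N=\sum_wc_{S_0,w}\,1\{\text{the observed records begin with }w\}.$$
Then $|\Phi_N|\le B^K\Lambda^N$. Since $\sum_s\mu_s1=1$,
$$|E[\Phi_N]-\psi|\le\max_s\sum_{i>N}\|F_{s,i}\|\le B^K\theta^N.\qquad∎$$

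## Appendix D. Proof of Theorem 9(i) and (iii)

We adapt the dimension argument for equivalence of automata (Schützenberger 1961; Paz 1971), counting reminders instead of periods. Take two models in the class with the same trial law. The functions on their disjoint union form a space of dimension at most $2r$.

Let $\mathcal G_{i,s}$ be the span of the $M_w1$, over paths from $s$ with at most $i$ reminders. Let $\mathcal G^N_{i,s}$ be the corresponding span for paths of length at most $N$. Writing $s'$ for the recent record that follows $s$ and $o$,
$$\mathcal G^{N+1}_{i,s}=\operatorname{span}\big(1,\ M_{s,o}\,\mathcal G^N_{i-z,s'}:o=(x,z,a),\ z\le i\big).$$
The family $(\mathcal G^N_{i,s})_{i\le m,\,s\in\mathcal S}$ increases with $N$, and is constant once it fails to grow. Its total dimension is at most $2r(m+1)|\mathcal S|$, so it stabilizes within the stated follow-up. The trial probability of a path with at most $m$ reminders is $\mu_sM_w1$ times a known power of two. Hence
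$$\Delta_s\text{ vanishes on }\mathcal G_{m,s}\text{ for every }s.\tag{11}$$

Any $s$ leads to any $s'$ by a reminder-free path. Its operator is invertible and maps $\mathcal G_{i,s'}$ into $\mathcal G_{i,s}$. So $d_i=\dim\mathcal G_{i,s}$ does not depend on $s$.

Suppose $d_{i+1}=d_i$ for some $i<m$. Then every $M_{s,o}$ maps $\mathcal G_{i,s'}$ into $\mathcal G_{i,s}$, so these spaces contain $M_w1$ for all paths. Now (11) implies (4), and Corollary 6.1 gives $\psi=\psi'$. It therefore suffices to find such an $i$.

*Part (i).* If $d_0=1$, then $M_{s,o}1$ is constant on the union for every reminder-free $o$. So $p$ and $\pi_0$ are free of $u$ and agree between the models. Together with the common law of $S_0$, they determine $\psi$.

Otherwise $d_0\ge2$. Some $\Delta_s$ is nonzero, so (11) gives $d_m\le2r-1$. Strict growth at every step would give $d_m\ge m+2\ge2r$, a contradiction.

*Part (iii).* We use a Hankel rank condition, as in spectral learning (Hsu et al. 2012). Fix a reminder-free record $o=(x,0,a)$. Let $s$ consist of $\ell$ copies of $(x,a)$, and put $M=M_{s,o}$. In the first model,
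$$\det\big(\mu_sM^{i+i'}1\big)_{0\le i,i'<r}$$
is a polynomial in the parameters, which range over a product of simplices. By the Vandermonde formula, it is nonzero when $T_{s,x,a}=I$, $\mu_s$ has full support, and $M1$ takes $r$ distinct values. It is therefore nonzero almost everywhere.

At such a model, the functions $M^i1$ for $i<r$ are linearly independent, so $d_0\ge r$. The functionals $\Delta_sM^i$ for $i<r$ are also linearly independent, since their restrictions to the first model are. They vanish on $\mathcal G_{1,s}$ by (11), because $M$ preserves that space. Thus $d_1\le2r-r=r$, and $d_1=d_0$. ∎
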